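# The Price of Imbalance in Fair Densest Subgraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fair densest subgraph problem has approximation threshold 2 when its two color classes have equal size. We ask how the threshold moves when one class may be $r$ times larger than the other. Under the small set expansion hypothesis, the threshold at $r=1+\varepsilon$ is $2+\Theta(\varepsilon/\ln\ln(1/\varepsilon))$. For every sufficiently large $r$ we determine it exactly. It is an explicit Gaussian expression, asymptotic to $r/(2e\ln r)$.

## 1 Introduction

In a graph with red and blue nodes, a set is *fair* if it has equally many nodes of each color. Anagnostopoulos, Becchetti, Fazzone, Menghini and Schwiegelshohn [1] introduced the problem of finding a fair set of maximum average degree. If the whole graph is fair, they obtain a 2-approximation by padding a densest subgraph, and they show that this is optimal under the small set expansion hypothesis (SSEH). On arbitrary graphs the problem contains densest at-most-$k$ subgraph, for which only polynomial ratios are known.

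We ask how fair the input needs to be. Two situations motivate the question.

**Nearly fair inputs.** The political books network in [1] has classes of sizes 49 and 43. On such inputs padding can run out of nodes, as it does in some of the Amazon experiments of [1]. Does the factor 2 tolerate a small imbalance?

**Minorities.** A protected group is often a small, fixed fraction of the population. A constant ratio is then possible, and we would like to know which one.

### 1.1 Contributions

Fix a rational $r\ge1$, and consider weighted graphs with $|Red|\le|Blue|\le r|Red|$. Let $\alpha(r)$ be the infimum of the ratios that randomized polynomial-time algorithms achieve on them. Let $\Gamma_\rho(p,q)$ be the probability that two standard Gaussians of correlation $\rho$ fall below their $p$- and $q$-quantiles, respectively. Put
$$g(r)=\max_{0\le\rho\le1}\ \frac{\rho}{r\,\Gamma_\rho(1/r,1/r)}.$$
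Assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we prove:

- **(a)** $1+g(r)\le\alpha(r)\le1+r$ for every $r$.
- **(b)** $\alpha(r)=1+g(r)$ for every sufficiently large $r$, and $g(r)\sim r/(2e\ln r)$.
- **(c)** $\alpha(1+\varepsilon)=2+\Theta\big(\varepsilon/\ln\ln(1/\varepsilon)\big)$ as $\varepsilon\to0$.

So every fixed imbalance raises the threshold above 2, although $\alpha$ has derivative zero at $r=1$. The upper bounds (Theorem 1) are unconditional and return exactly fair sets. The lower bounds are Theorem 2.

**Overview of approach.** We sweep the nodes in the order given by a semidefinite relaxation. While enough red nodes remain for padding, this costs a factor 2. The rest of the relaxation is rounded with correlated Gaussians.

For $r=1+\varepsilon$, the rounding must discard up to an $\varepsilon$ fraction of the blue nodes. We cut their ranking into about $\ln\ln(1/\varepsilon)$ windows of doubly exponential length. The relaxation is nearly constant on one of them, and this makes discarding cheap. A chain of geometrically growing layers shows that the saving cannot be improved. Both lower bounds come from one reduction, which converts a finite Gaussian obstruction into hardness with arbitrarily small loss.

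### 1.2 Related work

**Densest subgraph.** Level-set rounding is due to Charikar [4]. Densest at-least-$k$ subgraph also has threshold 2 under SSEH [10, 11]. The closest work to (b) is by Ghoshal and Lee [7], who show that densest $k$-subgraph with $k=n/r$ has threshold $\Theta(r/\log r)$ under SSEH. That order of growth is therefore expected here, and our contribution is the exact value. We also locate the threshold of the at-most-$k$ problem to within an additive 1 (Corollary 1). We know of no earlier result resembling (c).

**Reductions from small set expansion.** The general gap-to-hardness theorem of [8] loses a factor $O(\log^2 r)$. The Gaussian expansion theorem of [16] loses a factor 2 in the noise rate. Neither suffices for (b) or (c). Our reduction uses the permuted tuples of [15] and the blank symbols of [16]. Its analysis adapts the inductive proof of Majority is Stablest by De, Mossel and Neeman [6], which builds on [14].

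**Algorithmic fairness.** Miyauchi et al. [12] extend padding to more colors, still assuming that the whole graph is feasible. Kariotakis et al. [9] study tractable regularized formulations.

### 1.3 Preliminaries and Notation

Let $m=|Red|$. We write $w(S)$ for the weight of the edges inside $S$. The density of $S$ is $2w(S)/|S|$, and $\mathrm{OPT}>0$ is the largest density of a fair set. Exhaustive search lets us assume that $m$ exceeds any given constant.

A nonempty set $S$ with at most $m$ blue nodes can be padded to a fair set of density at least $w(S)/|S|$. If $S$ has $b>m$ blue nodes, keeping $m$ of them at random preserves each edge with probability at least $m^2/(2b^2)$. Hence
$$w(S)\le 2r|S|\cdot\mathrm{OPT}\qquad\text{for all }S.\tag{1}$$

**Gaussian notation.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. For $s=\Phi^{-1}(p)$, $t=\Phi^{-1}(q)$ and $|\rho|<1$, we use the classical identities
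$$\partial_p\Gamma_\rho=\Phi\Big(\frac{t-\rho s}{\sqrt{1-\rho^2}}\Big),\qquad \partial_\rho\Gamma_\rho=\frac{1}{2\pi\sqrt{1-\rho^2}}\exp\Big(-\frac{(s-t)^2}{2(1-\rho^2)}-\frac{st}{1+\rho}\Big).\tag{2}$$
Let $0\le\rho<1$. Then (2) implies that $\Gamma_\rho(p,q)\ge pq$, and that $\Gamma_\rho(p,p)$ is convex in $p$ and is $o(p)$ as $p\to0$. The second derivatives of $J=\Gamma_\rho$ satisfy
$$J_{pp},J_{qq}\le0\le J_{pq},\qquad J_{pp}J_{qq}=\rho^2J_{pq}^2.\tag{3}$$
We ignore the arbitrarily small errors of numerical computation.

## 2 Semidefinite Relaxations for Unbalanced Graphs

**Theorem 1.** *We have $\alpha(r)\le1+r$ for all $r$, and $\alpha(r)\le1+g(r)$ for all sufficiently large $r$. Moreover, $\alpha(1+\varepsilon)\le2+O(\varepsilon/\ln\ln(1/\varepsilon))$.*

The proof occupies this section. By trying all values, we may assume that we know the number $k$ of red nodes in an optimal solution. The first step is the conditioning method of [3, 17].

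**Lemma 1.** *For fixed $\eta>0$, one can compute in polynomial time numbers $y_{uv}$ and $y_v=y_{vv}$ such that:*

1. *$0\le y_{uv}\le\min(y_u,y_v)\le1$, $\sum_{Red}y_v=\sum_{Blue}y_v=k$, and the matrix $(y_{uv}-y_uy_v)$ is positive semidefinite;*
2. *$W:=\sum_{uv\in E}w_{uv}y_{uv}\ge(1-\eta)k\cdot\mathrm{OPT}$;*
3. *$\sum_{u,v\in Blue}|y_{uv}-y_uy_v|\le\eta km$.*

*Proof.* Solve a constant-degree Lasserre relaxation for choosing $k$ nodes of each color with maximum induced weight. Its moments satisfy item 1, and its value is $W_0\ge k\cdot\mathrm{OPT}$.

Since $\sum_{u,v\in Blue}y_{uv}=k^2$, the sum in item 3 is at most $2k^2$. So if item 3 fails, then $k>\eta m/2$, and the mean absolute covariance of blue pairs exceeds $c=\eta^2/(2r^2)$. Let $\Psi$ be the mean of $y_v^2$ over blue $v$. Conditioning on the variable of $u$ preserves $W$ in expectation and raises $y_v^2$ in expectation by at least $(y_{uv}-y_uy_v)^2$. Thus some node and outcome raise $W/W_0+\eta\Psi$ by at least $\eta c^2$.

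By (1), we always have $W\le\int_0^1w(\{v:y_v>t\})\,dt\le4rW_0$. So item 3 holds after a constant number of conditionings, and at that point $W/W_0\ge1-\eta$. ∎

We round these numbers in two ways.

**Sweeps.** Let $S_t=\{v:y_v>t\}$, with $R_t$ red and $B_t$ blue nodes. If $S_t\neq\emptyset$ and $B_t\le m$, we can pad $S_t$. We call $w(S_t)/|S_t|$ its *value*.

**Schemes.** A scheme consists of a vector $p\in[0,1]^V$ with $\sum_{Blue}p_v\le m$ and a set $M\subseteq\{v:y_v\ge c_0k/m\}$. Here $c_0>0$ depends only on $r$. Draw jointly Gaussian standard variables $Z_v$ with correlation
$$\rho_{uv}=(y_{uv}-y_uy_v)/\sqrt{y_uy_v}$$
for distinct $u,v\in M$, and correlation zero for all other pairs. They exist by item 1. Keep the set $S=\{v:Z_v\le\Phi^{-1}(p_v)\}$. The *value* of the scheme is $\mathbb E\,w(S)/m$.

**Lemma 2.** *Fix $\zeta>0$. If $\eta$ is small and $m$ is large, a scheme yields a fair set whose expected density is at least its value minus $\zeta\cdot\mathrm{OPT}$.*

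*Proof.* By (2), the events $u\in S$ and $v\in S$ have covariance at most $|\rho_{uv}|$ for distinct $u,v\in M$. By item 3, $|S\cap Blue|$ has variance at most $rm+\eta m^2/c_0$. Its excess $X$ over $m$ therefore satisfies $\mathbb EX/m\le\sqrt{r/m+\eta/c_0}$. Discard $X$ random blue nodes of $S$ and pad. The expected weight lost is at most $2w(V)\mathbb EX/m$, and $w(V)\le4r^2m\cdot\mathrm{OPT}$ by (1). ∎

Let $D$ be the largest value among the sweeps and the schemes defined below. Our task is to bound $W/(kD)$. Since $R_t$ is nonincreasing, for every $\tau\in[0,1]$ with $B_\tau\le m$ we have
$$w(S_t)\le D(R_t+B_t)\quad(t\ge\tau),\qquad\int_\tau^1R_t\,dt\le(1-\tau)k.\tag{4}$$

### 2.1 General and Large Imbalance

If $B_0\le m$, integrating (4) gives $W\le2kD$. Otherwise, by continuity, there is $\tau\in(0,k/m]$ such that the numbers $x_v=\min(y_v/\tau,1)$ satisfy $\sum_{Blue}x_v=m$. Put $z_{uv}=\min(y_{uv}/\tau,1)$, so that $z_{uv}\le\min(x_u,x_v)$.

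**Lemma 3.** *Let $\gamma\ge1$. If one of the schemes keeps each edge $uv$ with probability at least $z_{uv}/(\gamma+\tau)$, then*
$$W\le D\big(2k+(\gamma-1)\tau m\big)\le(1+\gamma)kD.$$

*Proof.* We have $y_{uv}\le\tau z_{uv}+(\min(y_u,y_v)-\tau)_+$. Also $B_\tau\le m$ and $\int_\tau^1B_t\,dt=k-\tau m$. By (4),
$$W\le D\big[\tau m(\gamma+\tau)+(1-\tau)k+k-\tau m\big].$$
Now use $\tau m\le k$. ∎

By Cauchy–Schwarz, $p_v=\sqrt{x_v/r}$ and $M=\emptyset$ define a scheme. It satisfies Lemma 3 with $\gamma=r$, which gives $W\le(1+r)kD$. For large $r$ we use the following inequality, in which $g=g(r)$.

**Lemma 4.** *We have $g\sim r/(2e\ln r)$. For large $r$ there is $\beta=1/2+o(1)$ such that $p(x)=(1-\beta)/r+\beta x$ satisfies*
$$(g+\tau)\,\Gamma_\rho(p(x),p(x'))\ge\rho\sqrt{xx'}+\tau xx'$$
*for all $\tau\in[0,1]$, $x,x'\in(0,5/g]$ and $\rho\in[-5/g,1]$.*

*Proof.* Put $L=2\ln r$ and $\rho=\lambda/L$. For $a,b\in[1/4,L^2]$, let $F(\lambda,a,b)=r^2\Gamma_\rho(a/r,b/r)$. Write $s=\Phi^{-1}(a/r)$, $t=\Phi^{-1}(b/r)$ and $\psi(a)=r\varphi(s)/\sqrt L$. Then $F(0,a,b)=ab$, and (2) gives
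$$\partial_\lambda F=\frac{\psi(a)\psi(b)}{\sqrt{1-\rho^2}}\exp\Big(\frac{2\rho st-\rho^2(s^2+t^2)}{2(1-\rho^2)}\Big).$$
The Gaussian tail estimate gives $s/\sqrt L\to-1$ and $\psi(a)/a\to1$, uniformly in $a$. Moreover, $ds/da=1/(\sqrt L\psi)$ and $\psi'=-s/\sqrt L$. Three facts follow, the last two for large $r$.

- $F\to abe^\lambda$ in $C^2$ on compact sets.
- $F\ge ab/2$ for $-1/10\le\lambda\le0$.
- $F\ge abe^{\lambda/6}$ for $0\le\lambda\le L$. Indeed, on $[0,L/2]$ we have $\partial_\lambda F\ge\frac12abe^{\lambda/3}$, hence $F\ge abe^{\lambda/3}$, and $F$ increases with $\lambda$.

Consequently $\kappa:=gL/r=\max_{0\le\lambda\le L}\lambda/F(\lambda,1,1)$ tends to $1/e$, and a maximizer $\lambda^*$ tends to 1. Set $\beta=F/(2\partial_aF)$, evaluated at $(\lambda^*,1,1)$. Then $\beta\to1/2$, so $p(x)p(x')\ge xx'/5$.

Write $\Gamma=\Gamma_\rho(p(x),p(x'))$. If $\rho\le0$, the second fact gives $g\Gamma\ge gxx'/10\ge xx'$, which suffices. For $\rho>0$, put $\xi=rx$, $\xi'=rx'$ and
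$$H(\lambda,\xi,\xi')=\frac{g\Gamma}{\rho\sqrt{xx'}}=\frac{\kappa F(\lambda,\,1-\beta+\beta\xi,\,1-\beta+\beta\xi')}{\lambda\sqrt{\xi\xi'}}.$$
By the choice of $\lambda^*$ and $\beta$, the function $H$ has value 1 and gradient zero at $(\lambda^*,1,1)$. On compact subsets of $(0,\infty)^3$ it converges in $C^2$ to
$$\frac{e^{\lambda-1}}{\lambda}\cdot\frac{1+\xi}{2\sqrt\xi}\cdot\frac{1+\xi'}{2\sqrt{\xi'}}.$$
This limit attains its minimum 1 only at $(1,1,1)$, where its Hessian is positive definite.

On a small fixed ball around $(1,1,1)$, the function $H$ is therefore convex for large $r$, and hence at least 1. On that ball $\Gamma/(xx')$ is close to $e$, so $\tau\Gamma\ge\tau xx'$ and the inequality holds.

Outside the ball, $H\ge1+c$ for a constant $c>0$. This follows from the third fact outside a large fixed compact set, and from convergence inside it. Thus $g\Gamma-\rho\sqrt{xx'}\ge\frac{c}{1+c}\,g\,xx'/5\ge xx'$ for large $r$. ∎

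If $\tau m\le k/r$, Lemma 3 with $\gamma=r$ already gives $W\le3kD$. Otherwise use the scheme with $p_v=p(x_v)$ and $M=\{v:r^{-2}\le x_v\le5/g\}$, for which $c_0=r^{-3}$. We check the hypothesis of Lemma 3 with $\gamma=g$.

- If $u,v\in M$, then $z_{uv}=\rho_{uv}\sqrt{x_ux_v}+\tau x_ux_v$ and $\rho_{uv}\ge-\sqrt{y_uy_v}\ge-5/g$. Lemma 4 applies.
- If $x_v>5/g$, the endpoints are independent, and $p_up_v\ge x_ux_v/5\ge z_{uv}/g$.
- If $x_v<r^{-2}$, they are again independent, and $p_up_v\ge r^{-2}/5\ge z_{uv}/g$.

Hence $W\le(1+g)kD$ for large $r$.

### 2.2 Small Imbalance

Let $r=1+\varepsilon$ with $\varepsilon$ small, and put $\Lambda=\ln\ln(1/\varepsilon)$. Write each edge as $uv$ with $y_u\le y_v$.

**Accounting for slack.** Redefine $\tau$ as the least $t\ge0$ with $B_t\le m$, and put $\omega=\tau m/k\le1$. The scheme with $p\equiv1/r$ and $M=\emptyset$ gives $w(V)\le(1+3\varepsilon)mD$. Define the nonnegative quantities
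$$\Sigma=\sum_{uv\in E}w_{uv}(y_u-y_{uv}),\qquad\Delta_t=D(R_t+B_t)-w(S_t)\quad(t\ge\tau),\qquad\Sigma'=\int_\tau^\infty\Delta_t\,dt.$$
We have $W+\Sigma=\int_0^1w(S_t)\,dt$, and $w(S_t)\le D(B_t+3\varepsilon m)$ for $t<\tau$. Together with (4), this gives
$$W+\Sigma+\Sigma'\le D(2k-\tau k+3\varepsilon m\tau).$$
If $\omega\le1/\Lambda$ or $W\le2kD$, we are done. Otherwise
$$k\le3\varepsilon m,\qquad\Sigma+\Sigma'\le3\varepsilon m\tau D,\qquad W+\Sigma\le9\varepsilon mD.\tag{5}$$

**Choosing a window.** Put $\ell_j=50^j\Lambda$. Let $j^*=\Theta(\Lambda)$ be the last index with $e^{\ell_{j^*}}\varepsilon\le1/2$. For $0\le j\le j^*$, let $\tau_j$ be the $\lceil e^{\ell_j}\varepsilon m\rceil$-th smallest value $y_v$ of a blue node. Then $\tau\le\tau_0\le\dots\le\tau_{j^*}\le2k/m$. So some $j<j^*$ satisfies
$$\ln(\tau_{j+1}/\tau_j)\le h:=\ln(2/\omega)/j^*.$$
Set $\sigma=\tau_j$, $\ell=\ell_j$ and $\nu=e^{-5\ell}$. We have $\Omega(1/\Lambda)\le h\le1$, and hence $\nu e^\ell\le h^2$.

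**Lemma 5.** *For every $t\in[0,\tau)$, we have $w(S_t)\le D(B_t+O(h\varepsilon m))$.*

*Proof.* Let $b=B_t-m\in(0,\varepsilon m]$ and $M=\{v:y_v\ge\sigma\}\subseteq S_t$. We use a threshold that grows steeply with $y_v$, a device familiar from [5]:
$$s(y)=a\max(1,y/\sigma)^{1/h},\qquad q(y)=\bar\Phi(s(y)).$$
Choose $a>0$ so that $\sum_{v\in M\cap Blue}q(y_v)=b$. This is possible because the sum is at least $m/4$ at $a=0$ and tends to zero as $a\to\infty$. Set $p_v=1-q(y_v)$ on $M$, $p_v=1$ on $S_t\setminus M$, and $p_v=0$ elsewhere. This is a scheme with $c_0=1/\Lambda$.

At least $e^{49\ell}\varepsilon m$ blue nodes have $y_v\in[\tau_j,\tau_{j+1}]$, and each has $s(y_v)\le ea$. Hence $\bar\Phi(ea)\le e^{-49\ell}$, which forces $a^2\ge12\ell$. It follows that
$$q(y)\le s(y)e^{-s(y)^2/2}\le\nu,\qquad|q'(y)|\le\nu/(h\tau).\tag{6}$$

We claim that an edge $uv$ of $S_t$ is lost with probability at most
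$$(1+O(h))\,q(y_u)+O(\nu/h)\,\gamma_{uv},\qquad\text{where }\gamma_{uv}=\frac{y_u-y_{uv}}\tau+y_u.\tag{7}$$
If $u\notin M$, the probability is at most $q(y_v)\le q(y_u)$. Otherwise put $s=s(y_u)$, $\delta=\ln(y_v/y_u)$ and $\theta=\arccos\rho_{uv}$. We have
$$\rho_{uv}=e^{-\delta/2}\,y_{uv}/y_u-\sqrt{y_uy_v},\qquad\sqrt{y_uy_v}\le y_u+\delta/2.$$
So $\theta^2\le5(1-\rho_{uv})\le5(\delta+\gamma_{uv})$. Also $s(y_v)-s\ge s\delta/h$. Integrating (2) from $\rho_{uv}$ to 1 gives
$$\Pr[Z_u\le s,\ Z_v>s(y_v)]\le e^{-s^2/2}\cdot\theta\exp\Big(-\frac{s^2\delta^2}{2h^2\theta^2}\Big).$$
If $\gamma_{uv}\le\delta$, then $\delta\ge\theta^2/10$, and the factor multiplying $e^{-s^2/2}$ is $O(h/s)$. Otherwise that factor is at most $\sqrt{10\gamma_{uv}}=O(h/s+s\gamma_{uv}/h)$. Now use $e^{-s^2/2}/s=O(q(y_u))$ and (6), and add $\Pr[Z_u>s]=q(y_u)$. This proves (7).

We sum (7) over all edges. By (5), $\sum w_{uv}\gamma_{uv}=O(\varepsilon mD)$. For $y\ge\tau$ we have
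$$w(V)-w(S_y)\le D(|Blue|-B_y)+3\varepsilon mD+\Delta_y.$$
Therefore
$$\sum_{uv\in E}w_{uv}q(y_u)=\int_\sigma^\infty|q'(y)|\big(w(V)-w(S_y)\big)\,dy\le D\sum_{Blue}q(y_v)+3\nu\varepsilon mD+\frac{\nu\Sigma'}{h\tau}.$$
Fewer than $e^\ell\varepsilon m$ blue nodes lie outside $M$, so $\sum_{Blue}q(y_v)\le b+\nu e^\ell\varepsilon m$. By (5), the expected weight lost is thus at most $Db+O(h\varepsilon mD)$. The expected weight kept is at most $mD$, by the definition of $D$. Adding the two proves the lemma. ∎

Integrating Lemma 5 and (4) gives $W\le kD(2+O(\varepsilon\omega h))$. Since $\omega\ln(2/\omega)\le1$, this is at most $kD(2+O(\varepsilon/\Lambda))$.

**The algorithm.** For each $k$, run the procedure of Lemma 1 for its constant number of rounds. Pad the sweeps, run each of the $O(m)$ relevant schemes repeatedly, and return the densest fair set found. Densities lie in $[0,\mathrm{OPT}]$. By Lemma 2, the output therefore has density at least $D-2\zeta\cdot\mathrm{OPT}$ with high probability. Since $W\ge(1-\eta)k\cdot\mathrm{OPT}$, and $\eta$ and $\zeta$ are arbitrarily small, the three bounds on $W/(kD)$ prove Theorem 1. ∎

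## 3 Hardness of Approximation

For a regular weighted graph on a node set $U$, let $e(X)$ be the fraction of the edge weight that lies inside $X$.

**Conjecture (SSEH [15]).** *For every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases.*

- ***Yes:** some $X$ of size $\delta|U|$ has $e(X)\ge(1-\eta)\delta$.*
- ***No:** every $X$ of size $\delta|U|$ has $e(X)\le\eta\delta$.*

We may assume $\delta|U|\ge2$. In the No case, enlarging or randomly subsampling a set to size $\delta|U|$ gives
$$e(X)\le2K^2\eta\delta\qquad\text{whenever }K\ge1\text{ and }|X|\le K\delta|U|.\tag{8}$$
Taking $X=U$ shows that $\delta\le2\eta$.

**Theorem 2.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $\alpha(r)\ge1+g(r)$ for every $r$, and $\alpha(1+\varepsilon)\ge2+\Omega(\varepsilon/\ln\ln(1/\varepsilon))$.*

### 3.1 General Case

We start with a stability bound for symmetric functions. It has no dependence on the size of the alphabet.

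**Lemma 6.** *For $\rho\in(0,1)$ and $\zeta>0$ there is $K$ such that the following holds for all $N\ge K$. Let $(A,A')$ be finite-valued random variables with maximal correlation at most $\rho$. Suppose that*
$$\Pr[A\in X,\ A'\in X']\le\frac1{KN}\qquad\text{whenever }\Pr[A\in X],\ \Pr[A'\in X']\le\frac KN.$$
*Let $(A_t,A'_t)_{t\le N}$ be independent copies. Then all permutation-invariant $[0,1]$-valued functions $F,F'$ satisfy*
$$\mathbb E\,F(A_1,\dots,A_N)F'(A'_1,\dots,A'_N)\le\Gamma_\rho(\mathbb EF,\mathbb EF')+\zeta.$$

*Proof.* We choose $\xi$ small, then $\theta$ small, then $K$ large. At a cost of $O(\xi)$, assume that $F$ and $F'$ take values in $[\xi,1-\xi]$. Reveal the pairs one at a time, and let $P_t,P'_t$ be the Doob martingales of $F,F'$. Put $T=\lceil(1-\xi)N\rceil$.

*The last coordinates.* The Efron–Stein components of $F$ and $F'$ are uncorrelated for different index sets, and $|\mathbb EF_IF'_I|\le\rho^{|I|}\|F_I\|_2\|F'_I\|_2$ [13]. By symmetry, these norms depend only on $|I|$. At most a $d\xi$ fraction of the $d$-sets are not contained in $[T]$. Hence
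$$\mathbb EFF'-\mathbb EP_TP'_T\le\xi\max_d d\rho^d\le\xi/(1-\rho).$$

*Stopping.* Given the past, write the increments at time $t$ as $f_t(A_t)$ and $h_t(A'_t)$. Let $v_t$ be the sum of their conditional variances. By symmetry,
$$f_t(a)=\mathbb E[F(A_1,\dots,A_{N-1},a)-F(A_1,\dots,A_N)\mid A_1,\dots,A_{t-1}].$$
For each $a$ this is a martingale in $t$, and the same holds for $h_t$. So $v_t$ is a submartingale. Since $\sum_t\mathbb Ev_t\le1$, we get $\mathbb Ev_T\le1/(\xi N)$.

Stop both martingales just before the first step $t\le T$ with $v_t>1/(\xi^2N)$. This is a stopping time, because $v_t$ is determined by the past. By Doob's inequality, such a step occurs with probability at most $\xi$.

*One step.* Let $J=\Gamma_\rho$, and let $(p,q)$ be the current values. For increments $f,h$, put $f_0=f\mathbf 1_{|f|\le\theta}$ and $h_0=h\mathbf 1_{|h|\le\theta}$. With a constant $C_0=C_0(\rho,\xi)$,
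$$\begin{aligned}J(p+f,q+h)\le{}&J+J_pf+J_qh+\tfrac12J_{pp}f_0^2+\tfrac12J_{qq}h_0^2+J_{pq}f_0h_0\\&+C_0\theta(f^2+h^2)+C_0\mathbf 1[\,|f|,|h|>\theta^3].\end{aligned}$$
If $|f|,|h|\le\theta$, this is Taylor's theorem. If both exceed $\theta^3$, the last term suffices. In the remaining case, say $|f|>\theta$ and $|h|\le\theta^3\le\theta f^2$, it follows from concavity in $p$.

Now take conditional expectations at a step before stopping. The linear terms vanish. We have $|\mathbb Ef_0|,|\mathbb Eh_0|\le v_t/\theta$, so
$$\mathbb Ef_0h_0\le\rho\|f_0\|_2\|h_0\|_2+v_t^2/\theta^2.$$
By (3), the three quadratic terms contribute at most $C_0v_t^2/\theta^2$. If $K\ge\xi^{-2}\theta^{-6}$, Chebyshev's inequality and the hypothesis bound the expected indicator by $1/(KN)$.

The errors over all steps total at most $C_0\big(\theta/\xi^2+1/(\xi^4\theta^2N)+1/K\big)\le\xi$. Therefore $\mathbb EP_TP'_T\le\mathbb EJ(P_T,P'_T)\le J(P_0,P'_0)+2\xi$. ∎

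**Definition.** A *template* consists of finitely many layers and links, with positive rational parameters. Layer $i$ has a size $n_i$ and a height $x_i$, where $\sum n_i=r$. A link $e=(i,j)$, possibly with $i=j$, has a weight $w_e$ and an overlap $z_e\le\min(x_i,x_j)$. Put $\rho_e=z_e/\sqrt{x_ix_j}$. For numbers $p_i\in[0,1]$, put
$$|p|=\sum_i n_ip_i,\qquad w(p)=\sum_{e=(i,j)}w_e\Gamma_{\rho_e}(p_i,p_j).$$
Finally, let $C=\sum_e w_ez_e\big/\sum_i n_ix_i$.

**Lemma 7.** *Suppose that $w(p)\le Q|p|$ whenever $|p|\le1$. Under the assumptions of Theorem 2, $\alpha(r)\ge1+C/Q$.*

*Proof.* Suppose that an algorithm has a smaller ratio. We may increase $Q$ slightly to make it rational. We choose small rational constants $\zeta,\lambda,\eta$ in this order, take an instance of small set expansion, and put $N=\lceil\lambda/\delta\rceil$.

*Construction.* Let $z'_e=(1-2\zeta)z_e$ and $\rho'_e=(1-\zeta)\rho_e<1$. Scale all heights and overlaps by a common small factor, depending on $\zeta$, so that in particular $x_i<1/2$. This changes neither $C$ nor $\rho_e$.

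A *letter* of layer $i$ is a uniform node of $U$ with probability $x_i$, and a blank otherwise. For a link $e=(i,j)$, couple two letters as follows.

- With probability $z'_e$, they are the ends of a random edge.
- With probability $x_i-z'_e$, the first is a uniform node and the second is blank.
- With probability $x_j-z'_e$, the first is blank and the second is a uniform node.
- Otherwise both are blank.

Split a mean-zero function of a letter into a function of the blank indicator and a function that vanishes on the blank and has mean zero on $U$. Parts of different kinds are uncorrelated. The correlations within the two kinds are at most
$$\frac{|z'_e-x_ix_j|}{\sqrt{x_i(1-x_i)x_j(1-x_j)}}\qquad\text{and}\qquad\frac{z'_e}{\sqrt{x_ix_j}},$$
respectively. So for a small enough scaling factor, the maximal correlation is at most $\rho'_e$.

Layer $i$ consists of $mn_i$ blue nodes. They are copies of the strings of $N$ independent letters of that layer, in proportion to their probabilities. We choose $m$, polynomial in $|U|$, so that all multiplicities are integers of size at least $1/\zeta$.

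Link $e$ distributes weight $mw_e$ according to the following experiment. Draw $N$ independent coupled pairs, permute the two strings independently at random, and join a random copy of each. Loops are discarded.

Let $k=m\sum_in_i(1-(1-\delta x_i)^N)$, an integer of order $\lambda m$. Following the gadget of [1], add $m$ red nodes, of which $k$ form a uniformly weighted clique of total weight $Qk$. Any $s$ red nodes span weight at most $Q\min(s,k)$.

*Completeness.* In the Yes case, exactly $k\le mN\delta\sum n_ix_i$ blue nodes have strings that meet $X$. They span weight at least
$$(1-\zeta)\,m\sum_ew_e\big(1-(1-(1-\eta)\delta z'_e)^N\big)\ge(C-O(\zeta))k.$$
Together with the clique, they form a fair set of density at least $C+Q-O(\zeta)$.

*Soundness.* Let $T$ be a blue set that contains a fraction $p_i$ of layer $i$, so that $|T|=m|p|$. Let $F_i(a)$ be the probability that a random copy in layer $i$ of a random permutation of $a$ lies in $T$. This is a symmetric function with mean $p_i$.

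Consider the No case and any fixed $K$. For small $\eta$, a set of letters of probability at most $K/N$ omits the blank and has at most $K\delta|U|/(\lambda\min_ix_i)$ elements. Applying (8) to the union of two such sets verifies the hypothesis of Lemma 6 once $\eta$ is small enough. Thus
$$w(T)\le m\sum_ew_e\Gamma_{\rho'_e}(p_i,p_j)+\zeta k/2.$$
The sum is at most $Q|p|$ when $|p|\le1$, and it is $o(|p|)$ as $|p|\to0$. Put $k'=(1+Q/\zeta)k$. For small $\lambda$, we conclude that
$$w(T)\le Q|T|+\zeta k\quad\text{if }|T|\le m,\qquad\qquad w(T)<\zeta k\quad\text{if }|T|\le2k'.\tag{9}$$

*Distinguishing the cases.* In the Yes case we find a violation of (9) by repeated extraction, as in [2]. Amplify the algorithm's success probability. As long as less than $\zeta k$ blue weight has been deleted, it returns a fair set of density at least $Q+3\zeta$, provided $\zeta$ is small. Let $T$ be the blue part of this set.

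If $|T|\ge k'$, then $w(T)\ge(Q+2\zeta)|T|$, which violates (9). Otherwise $T$ spans remaining weight at least $3\zeta|T|$. Delete these edges and repeat. When the deleted weight first reaches $\zeta k$, the union of the sets found has at most $k/3+k'$ nodes, so it violates (9).

Each round deletes an edge, so the procedure takes polynomial time. In the No case there is no violation to find. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

Take one layer of size $r$ and height 1, with one link of weight $r$ and rational overlap $\rho$. Then $C=\rho$. By convexity of $\Gamma_\rho(p,p)$, we may take $Q=r\Gamma_\rho(1/r,1/r)$. This proves $\alpha(r)\ge1+g(r)$.

**Corollary 1.** *Under the same assumptions and for large $r$, the approximation threshold of weighted densest at-most-$k$ subgraph with $k\ge n/r$ lies in $[g(r),g(r)+1]$.*

*Proof.* For the lower bound, omit the red nodes in the proof of Lemma 7 and use the size bound $m$. A ratio below $C/Q$ gives sets with $w(T)\ge(Q+3\zeta)|T|$, so the same extraction applies. For the upper bound, color the graph blue, add $k$ isolated red nodes as in [1], and apply Theorem 1. ∎

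### 3.2 Small Imbalance

Let $r=1+\varepsilon$ and $\Lambda=\ln\ln(1/\varepsilon)$. Fix a rational $c\in(0,1/4)$ such that $\Gamma_{1/2}(p,p)\le p/32$ for $p\le2c$. Let $A$ be a large integer constant. Let $\beta=\Theta(1/\Lambda)$ be rational, with a constant that is small in terms of $A$.

**The template.** The layers $0,\dots,I$ have sizes $n_i=n_0(1+\beta)^i$ that sum to $r$. Here $I$ is least such that $n_0\le\beta\varepsilon/4$. Then $n_0\ge\beta\varepsilon/12$ and $\beta I=O(\ln(1/\varepsilon))$. Set
$$\theta_i=\frac{A\beta}{\sqrt{1+\beta i}},\qquad x_0=1,\qquad x_{i+1}=\frac{x_i}{1-\theta_i^2}.$$
We have $\sum_{i<I}\theta_i^2=O(A^2\beta\Lambda)\le1/2$, so all heights are at most 2. This harmonic sum is the source of the double logarithm. There are three kinds of links:

- $(i,i+1)$ for $i<I$, with weight $n_i$ and overlap $x_i$, hence correlation $\rho_i=\sqrt{1-\theta_i^2}$;
- $(I,I)$, with weight $n_I$ and overlap $x_I$;
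- $(0,0)$, with weight $\mu=cn_0$ and overlap $1/2$.

Then $C=1+\mu/(2\sum n_ix_i)\ge1+\mu/8$.

**Lemma 8.** *If $|p|\le1$, then $w(p)\le(1+\mu/16)|p|$.*

*Proof.* Let $\Delta_i=p_i-\Gamma_{\rho_i}(p_i,p_{i+1})\ge(p_i-p_{i+1})_+$. Then
$$w(p)=|p|+\mu\Gamma_{1/2}(p_0,p_0)-\sum_{i<I}n_i\Delta_i.$$
Suppose that the lemma fails. Then $\sum n_i\Delta_i<cn_0p_0$, so $p_i\ge p_0/2$ for all $i$. Also $\Gamma_{1/2}(p_0,p_0)>|p|/16\ge p_0/32$. Hence $p_0>2c$, and every $p_i$ exceeds $c$.

Put $q_i=1-p_i$ and $b_i=p_i-\Gamma_{\rho_i}(p_i,p_i)$. The function $\Gamma_{\rho_i}(p_i,\cdot)$ is concave, and by (2) its slope at $p_i$ lies in $[c,1]$. Its tangent there gives
$$q_{i+1}\le q_i-b_i+\Delta_i/c.\tag{10}$$

We next bound $b_i$ from below when $q_i>0$. Let $s=\Phi^{-1}(p_i)$, and let $Z,Y$ be independent standard Gaussians. Then $b_i=\Pr[Z>s,\ \rho_iZ+\theta_iY\le s]$. Since $1-\rho_i\le\theta_i$, this event occurs whenever $s<Z\le s+\theta_i$ and $Y\le\Phi^{-1}(c)-1$. The hazard rate $\varphi/\bar\Phi$ is increasing, and at $s$ it is $\Omega(\sqrt{1+\ln(1/q_i)})$. Hence
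$$b_i\ge c'q_i\min\big(1,\ \theta_i\sqrt{1+\ln(1/q_i)}\big),\tag{11}$$
where $c'>0$ depends only on $c$.

Let $d_i=n_iq_i$. We show by induction that
$$d_{i+1}\le(1-\beta)d_i+(2/c)\,n_i\Delta_i.\tag{12}$$
The earlier instances of (12) give $d_i\le n_0+(2/c)\sum_j n_j\Delta_j\le3n_0$. So $q_i\le\min(1,3(1+\beta)^{-i})$, and $1+\ln(1/q_i)=\Omega(1+\beta i)$. For large $A$ and small $\varepsilon$, (11) gives $b_i\ge2\beta q_i$, which also holds if $q_i=0$. Multiplying (10) by $n_{i+1}$ now gives (12).

Summing (12) yields $\sum_i d_i\le3n_0/\beta<\varepsilon$. But $\sum_i d_i=r-|p|\ge\varepsilon$, a contradiction. ∎

Lemmas 7 and 8 give
$$\alpha(1+\varepsilon)\ge1+\frac{1+\mu/8}{1+\mu/16}=2+\Omega(\varepsilon/\Lambda).$$
This completes the proof of Theorem 2. ∎

## 4 Conclusion and Future Work

We determined the cost of imbalance up to a constant factor when it is small, and exactly when it is large. The two regimes have different worst cases. Integrating (2) gives $g(1+\varepsilon)=1+O(\varepsilon^2\ln(1/\varepsilon))$, so the formula $\alpha=1+g$ fails near $r=1$.

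We have not computed the point from which that formula holds, and the exact threshold below it remains open. Our algorithms are polynomial only for fixed $r$ and fixed accuracy, and we have not implemented them. It would be useful to know whether a spectral sweep like those of [1] can attain the same ratios.
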